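\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,algorithm,algorithmic,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{Polynomial-Time Recovery of Wide Smoothed First Layers of 0/1 Deep Neural Networks from Gaussian Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Deep neural networks with step activations (0/1 DNNs) provide no gradients, and a classifier reveals only a label. We show that their first layer can nevertheless be recovered in polynomial time, even when its width is an arbitrary polynomial in the input dimension $d$. Inputs are standard Gaussian, and each first-layer weight vector, of norm at most one, receives an independent Gaussian perturbation of size at least $d^{-1/10}$. The rest of the network is arbitrary but fixed before the perturbation. The algorithm finds, to inverse-polynomial accuracy, every first-layer neuron across whose hyperplane the mean label has an inverse-polynomial Gaussian-weighted jump. It returns no spurious neuron. As consequences, two classes are learnable under Gaussian inputs in polynomial time, with no jump assumption and no increase in width: smoothed intersections of polynomially many halfspaces, and one-hidden-layer hardmax classifiers with polynomially many bias-free Gaussian hidden neurons and any fixed output layer. The degree of the polynomial is very large, and upper hidden layers are not recovered.
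\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{ 0/1} neuron reports on which side of a hyperplane its input lies. Networks of such neurons are cheap to evaluate, but they are usually trained through continuous surrogates. Zhang, Zhou, Li, and Xiu \cite{ZZLX} proposed to train them directly by block coordinate descent, with an $\ell_{2,0}$ penalty that removes redundant neurons. Their analysis concerns stationary points of a penalty problem. It leaves open whether any efficient method can find the neurons that generated the labels, and only those. The question is hardest in the regime of their fully connected experiments, where there are more neurons than input coordinates. We answer it for the first layer, at every polynomial width, under Gaussian inputs and in the smoothed framework of Spielman and Teng \cite{ST}.

\subsection{0/1 DNNs with a smoothed first layer}
Let $(t)_{0/1}$ equal $1$ for $t>0$ and $0$ otherwise. We observe independent examples $(x,y)$, where $x\sim N(0,I_d)$ and $y\in\R^K$ is a one-hot label with
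\begin{equation}\label{model}
\E[y\mid x]=g(z(x)),\qquad z_i(x)=(\ip{a_i}{x}-\bar b_i)_{0/1},\quad i\in[n].
\end{equation}
The unknown map $g$ from $\{0,1\}^n$ to the probability simplex represents everything above the first layer. It may contain any number of layers, a hardmax or softmax output, and label noise that depends on $z$. The first layer is \emph{smoothed}:
\begin{equation}\label{smooth}
a_i=\bar a_i+\rho\,\xi_i,\qquad \|\bar a_i\|\le1,\qquad \xi_i\sim N(0,I_d/d),\qquad d^{-1/10}\le\rho\le1.
\end{equation}
The $\xi_i$ are independent, and $\bar a_i,\bar b_i,g$ are arbitrary but fixed before they are drawn. The $\bar a_i$ may coincide, and $\bar a_i=0$ gives a fully random layer.

Put $w_i:=a_i/\|a_i\|$ and $b_i:=\bar b_i/\|a_i\|$. Let $\gamma$ be the standard Gaussian density on $\R^d$, and let $\nu_i$ be the measure $\gamma\,dS$ on the hyperplane $\ip{w_i}{x}=b_i$. Write $z^{i\to t}$ for $z$ with its $i$th bit set to $t$.

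\begin{definition}\label{def-jump}
The \emph{jump} of neuron $i$ is
$\alpha_i:=\int\big[g(z^{i\to1}(x))-g(z^{i\to0}(x))\big]\,d\nu_i\in\R^K$.
The neuron is \emph{$\eta$-visible} if $\|\alpha_i\|_\infty\ge\eta$.
\end{definition}
Equivalently, $\alpha_i$ is the jump of $t\mapsto\E[y\mid\ip{w_i}{x}=t]$ at $b_i$, multiplied by the normal density at $b_i$. Some condition of this kind is needed for recovery, since $g$ may ignore a neuron.

\subsection{Prior Arts}
{\bf a) Direct training of 0/1 networks} is NP-hard for worst-case data \cite{BR}. Exact and convex methods \cite{KCB,Ergen} are efficient under restrictions such as fixed dimension or very large width. They minimize a training objective and do not identify the generating neurons.

{\bf b) Functions of $n$ halfspaces} have a large literature. Under Gaussian inputs, polynomial regression learns intersections to constant error in time $d^{O(\log n)}$, without finding the halfspaces \cite{KOS}. Methods that locate the relevant subspace and search it take time exponential in $n$ \cite{Vempala,DIKZ,TV}. Recent distribution-free algorithms take time exponential in about $\sqrt d$, for few halfspaces \cite{APS} or for intersections with a margin \cite{PV}. These results need no smoothing. Majority votes of random halfspaces, known as committee machines, are analyzed in \cite{Aubin} with $n$ fixed as $d$ grows. The closest recovery theorem is that of Goel and Panigrahy \cite{GP}. They find the lowest layer of a deep network in polynomial time when its weight matrix is square and well conditioned, its thresholds are $\Omega(\sqrt{\log d})$, and the upper network is a polynomial with controlled coefficients.

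{\bf c) Moment methods} handle wide networks when the label is a real-valued \emph{sum} of neurons \cite{JSA,ATV,DK,Zheng,FewNeg}. Each moment tensor is then a sum of $n$ rank-one terms. A hardmax output, or a second hidden layer, destroys this structure.

We borrow several tools. High-order moments are compressed one factor at a time by Liu and Li \cite{LL} and by Diakonikolas and Kane \cite{DK}, who also use auxiliary Gaussian variables to estimate them. See \cite{Zheng,FewNeg} for recent uses. Rounding tensors by random contractions appears in \cite{BKS,MSS}, and Gaussian localization by rejection sampling in \cite{DKS,Zheng}. Bounding a search list by Bessel's inequality goes back to \cite{GL,KM}. Boundaries are recovered from moments through integration by parts in \cite{LP}.

\subsection{Motivation and contributions}
A 0/1 neuron takes only two values, so it enters any upper network affinely. The label is thus a background term plus a multiple of one step. The background can be polynomially larger than the step, and its moments need not have low rank. However, it is independent of that neuron's perturbation. We use this to make three contributions.
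\begin{itemize}[leftmargin=22pt]
\item[C1)] Under \eqref{model} and \eqref{smooth} with $n,K\le d^\kappa$, all $d^{-\kappa}$-visible first-layer neurons are recovered to accuracy $d^{-\kappa}$ in time $d^{O(\kappa)}$, and every returned neuron matches a different true one (Theorem \ref{thm-main}). We need no linear independence, no high thresholds, and no bound on depth. To our knowledge, this is the first polynomial-time recovery guarantee at arbitrary polynomial width with an unrestricted upper network.
\item[C2)] Under Gaussian inputs, smoothed intersections of polynomially many halfspaces are properly learnable in polynomial time. One-hidden-layer hardmax networks with a bias-free Gaussian hidden layer of polynomial width and any fixed output layer are also learnable, by networks of no greater width (Theorem \ref{thm-learn}). Neither result assumes visibility.
\item[C3)] The proof rests on two new steps. An identity expresses the tensor powers of one weight vector through the label moments while cancelling the whole background. A compression scheme then follows these powers up to order $\Theta(\log d)$. Its errors propagate quadratically, so they stay small without any low-rank assumption.
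\end{itemize}

\subsection{Organization and notation}
Section \ref{sec-model} reformulates the model and lists four sub-problems, which Section \ref{sec-sub} solves. Section \ref{sec-alg} presents the algorithm and the main theorems. All proofs are in the appendix.

Fix an integer $\kappa\ge1$ with $n,K\le d^\kappa$. Throughout, $d$ is sufficiently large in terms of $\kappa$, and constants in $O(\cdot)$ are absolute. We set
\[
k:=\lceil9\kappa\ln d\rceil,\qquad m:=10^6\kappa,\qquad R:=d^{m/9}.
\]
These constants are not optimized. They ensure that
\begin{equation}\label{const}
e^{10^4k}\le R\le e^{13000k},\qquad (30/\rho)^m e^{1000k}\le R,\qquad k^{O(m)}\le e^k.
\end{equation}
We write $\|\cdot\|$ for the Euclidean norm of a vector or tensor, and $\|F\|_p$ for the $L^2$ norm under a density $p$. For a symmetric tensor $T$, the contraction with a tensor $U$ of lower order is $T(\cdot,U)$. Hyperplanes with unit normals are compared by
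\[
\dist((v,c),(w,b)):=\min_{t=\pm1}\max\{\|v-tw\|,|c-tb|\}.
\]
Running time counts real arithmetic operations, with elementary functions, Gaussian sampling, and polynomial-cost eigendecomposition as primitives. We use Gaussian hypercontractivity \cite{OD}: the noise operator satisfies $\|U_tF\|_{L^r}\le\|F\|_{L^q}$ if $1<q\le r$ and $t^2\le(q-1)/(r-1)$. In particular, $\|P\|_{L^2}\le3^{\deg P}\|P\|_{L^1}$ for complex polynomials under any Gaussian law.

\section{Model Reformulation}\label{sec-model}
We treat the $K$ label coordinates separately. Until Section \ref{sec-alg}, $y\in\{0,1\}$ is one coordinate and $f(x):=\E[y\mid x]$. A \emph{target} is a neuron whose jump $\alpha$ in this coordinate satisfies $|\alpha|\ge d^{-\kappa}$. Dropping its index, we have
\begin{equation}\label{affine}
f=A+B\cdot(s)_{0/1},\qquad s(x):=\ip wx-b,\qquad \alpha=\int B\,d\nu,
\end{equation}
where $|A|,|B|\le1$ and both depend only on the other neurons. Since $e^{-k}\le|\alpha|\le e^{-b^2/2}$, we have $|b|\le\sqrt{2k}$.

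\subsection{Model reformulation}
A \emph{window} consists of a unit vector $v$, a scale $\sigma\in[e^{-k},2]$, and an offset $c$ in the grid $G_\sigma:=\sigma e^{-3k}\mathbb Z\cap[-44\sqrt k,44\sqrt k]$. Define
\[
\omega(x):=\exp\Big(-\frac{(\ip vx-c)^2}{2\sigma^2}\Big),\qquad
Z:=\int\omega\gamma=\frac{\sigma e^{-c^2/(2+2\sigma^2)}}{\sqrt{1+\sigma^2}}\ge e^{-970k},\qquad p:=\frac{\omega\gamma}{Z}.
\]
Then $p$ is Gaussian with mean $\mu=cv/(1+\sigma^2)$ and covariance $\Sigma=I-vv^\top/(1+\sigma^2)$. Accepting each example with probability $\omega(x)$ produces examples with input density $p$.

When $n>d$, there is generally no direction along which only one neuron changes. The first lemma provides a substitute.

\begin{lemma}\label{lem-struct}
With probability at least $1-d^{-2\kappa}$ over \eqref{smooth}, the angle between any two $w_i$ has sine at least $1/d$, and the following holds for every label coordinate and every target. There are a unit vector $u$ with $\ip uw\ge\rho/6$ and functions $\tilde A,\tilde B\in L^2(\gamma)$, polynomial of degree less than $m$ on every line parallel to $u$, such that:
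\begin{itemize}[leftmargin=18pt]
\item[i)] $|\int\tilde B\,d\nu|\ge e^{-k}/2$ and $\int\tilde B^2\,d\nu\le e^k$.
\item[ii)] Put $\tilde f:=\tilde A+\tilde B\cdot(s)_{0/1}$. For all windows with $\|v-w\|\le\sigma$, all $|\lambda|\le k/\sigma$, and all complex polynomials $P$ of degree at most $4k$,
\[
\Big|\int(f-\tilde f)\,P\,e^{\ii\lambda\ip vx}\,p\,dx\Big|\le R^{-2}\|P\|_p.
\]
\end{itemize}
\end{lemma}
We condition on this event from now on. Part ii) is uniform over windows, so the algorithm may choose them adaptively. For $\tilde f$, the background can be cancelled exactly.

\begin{lemma}\label{lem-id}
Let $\Theta=Pe^{\ii\lambda\ip vx}p$ for any polynomial $P$, real $\lambda$, and window. Then
\begin{equation}\label{identity}
\int\tilde f\;\partial_u^m(s^{m-1}\Theta)\,dx=-(m-1)!\,\ip uw^m\int_{s=0}\tilde B\,\Theta\,dS.
\end{equation}
\end{lemma}

\subsection{Induced sub-problems}
Given an example drawn from a window, let $x':=\Sigma^{-1/2}(x-\mu)$. Draw independent $\zeta_1,\dots,\zeta_{4k}\sim N(0,I_d)$ with average $\bar\zeta$, and put $x_j:=x'/\sqrt{4k}+\zeta_j-\bar\zeta$. The $x_j$ are independent standard Gaussians with sum $\sqrt{4k}\,x'$. For $r\le4k$, integration by parts gives
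\begin{equation}\label{moments}
T_r:=\E[y\,x_1\otimes\cdots\otimes x_r]=(-1)^r(4k)^{-r/2}\int f(\mu+\Sigma^{1/2}x')\,\nabla^r\gamma(x')\,dx'.
\end{equation}
Thus $T_r$ is symmetric, and $\|T_r\|\le1$ by Bessel's inequality. Let $w'$ and $u'$ be the unit vectors along $\Sigma^{1/2}w$ and $\Sigma^{-1/2}u$.

\begin{lemma}\label{lem-rel}
If $\|v-w\|\le\sigma$, there is $c\in G_\sigma$ for which $|\int\tilde B\omega\,d\nu|\ge e^{-2k}$ and, for every $j\in[k]$, there are numbers $\theta_{jl}$ with
\begin{equation}\label{relation}
\Big\|w'^{\otimes j}-\sum_{l=0}^{j+m-1}\theta_{jl}\,T_{j+l+m}(\cdot,w'^{\otimes l}\otimes u'^{\otimes m})\Big\|\le\frac{e^{-k}}R,\qquad\sum_l|\theta_{jl}|\le Re^{-k}.
\end{equation}
\end{lemma}
We call such a window \emph{good} for the target. Relation \eqref{relation} involves unknown vectors and tensors with $d^{\Theta(k)}$ entries. Using it requires four sub-problems.
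\begin{itemize}[leftmargin=18pt]
\item[a)] \emph{Compression:} find a subspace of polynomial dimension that nearly contains $w'^{\otimes k}$.
\item[b)] \emph{Rounding:} extract from it a list of directions, one of which is much closer to $w$ than $\sigma$.
\item[c)] \emph{Pruning:} shorten the list, so that its length does not multiply from scale to scale.
\item[d)] \emph{Verification:} find the offsets and discard spurious hyperplanes.
\end{itemize}

\section{Solving Sub-problems}\label{sec-sub}
Every expectation below is estimated from fresh examples by a median of means. All second moments, inverse accuracies, and inverse acceptance rates are $R^{O(1)}$. Hence $R^{O(1)}$ examples give failure probability at most $e^{-d}$ per estimate. The lemmas assume that all estimates succeed.

\subsection{Compression}
Starting from $V_0=\R$, we construct subspaces $V_j\subseteq V_{j-1}\otimes\R^d$ for $j\in[k]$. The \emph{test spaces} at step $j$ are
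\begin{equation}\label{tests}
V_a\otimes V_{a'}\otimes(\R^d)^{\otimes r},\qquad a+a'<j,\quad 0\le r\le2m+1.
\end{equation}
On each of them, consider the map sending $U$ to the projection of $T_{j+a+a'+r}(\cdot,U)$ onto $V_{j-1}\otimes\R^d$. Write these maps in orthonormal bases and place the matrices side by side to form $M_j$. Compute an estimate $\hat M_j$ with Frobenius error at most $R^{-2}$. Let $V_j$ be the span of its left singular vectors with singular values at least $R^{-2}$.

The basis of $V_j$ is stored through its coordinates in $V_{j-1}\otimes\R^d$. Its inner products with $x_1\otimes\cdots\otimes x_j$ can therefore be computed recursively. By \eqref{moments}, each entry of $M_j$ is the mean of an efficiently computable variable with second moment at most one.

\begin{lemma}\label{lem-comp}
For any window, $\dim V_j\le R^5$ and the construction takes time $R^{O(1)}$. If the window is good for a target, then $\dist(w'^{\otimes k},V_k)\le k/R$.
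\end{lemma}

\begin{remark}
With only one factor $V_a$ in \eqref{tests}, the argument would multiply the error by a polynomial at each of the $k$ steps, giving quasi-polynomial time. The second factor captures all first-order errors.
\end{remark}

\subsection{Rounding}
Let $\beta:=10^{-9}$. By \eqref{const}, there is an absolute constant $\tau\ge3$ with $(\tau\beta)^{2k}>4\cdot12^kR^5$. For $q\in\R^d$, let $C_q$ contract the last tensor factor with $q$. It maps $V_j$ into $V_{j-1}$. A \emph{trial} starts from the identity operator $X_k$ on $V_k$ and performs the following steps for $j=k,\dots,1$.
\begin{itemize}[leftmargin=18pt]
\item[1)] Form the symmetric $d\times d$ matrix $\Omega_j$ with $q^\top\Omega_jq=\tr(C_qX_jC_q^\top)$. It is positive semidefinite and has trace $\tr X_j$.
\item[2)] Let $L_j$ be the span of its eigenvectors with eigenvalues above $\tau^{-2}\tr X_j$, so that $\dim L_j\le\tau^2$. For every $\hat w$ in a $2\beta$-net of the unit sphere of $L_j$, output the unit vector along $\Sigma^{-1/2}\hat w$.
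\item[3)] Draw a standard Gaussian vector $q$ in $L_j^\perp$ and set $X_{j-1}:=C_qX_jC_q^\top$.
\end{itemize}

\begin{lemma}\label{lem-round}
If the window is good for a target, then $R^{O(1)}$ independent trials output a unit vector within $10^{-7}\sigma$ of $w$ with probability at least $1-e^{-d}$.
\end{lemma}

\subsection{Pruning}
For a unit vector $v$, define the score
\[
S_\sigma(v):=\max_{c,\lambda,P}\Big|\int f\,P\,e^{\ii\lambda\ip vx}\,p\,dx\Big|.
\]
Here $c\in G_\sigma$, the density $p$ belongs to the window $(v,\sigma,c)$, and $\lambda=10^4l/(\sigma\sqrt k)$ for an integer $l\in[k,2k]$. The complex polynomial $P$ has degree at most $2m$ and $\|P\|_p=1$. The maximum over $P$ is the norm of a vector of at most $(d+1)^{2m}$ Hermite coefficients. Thus the score can be estimated within $1/R$ in time $R^{O(1)}$.

Given a list of directions, accept those with estimated score at least $2/R$. Keep a maximal subset of the accepted directions in which every pair satisfies $\min_\pm\|v\pm v'\|\ge\sigma/4$.

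\begin{lemma}\label{lem-prune}
At most $2R^4$ directions are kept. If the list contains a vector within $10^{-7}\sigma$ of a target $w$, then some kept vector is within $\sigma/2$ of $w$ or $-w$.
\end{lemma}

\subsection{Verification}
Let $h:=d^{-7\kappa}$. Under the original input distribution, define
\[
J(v,c):=h^{-1}\,\E\big[y\,\big(\mathbf 1\{0<\ip vx-c\le h\}-\mathbf 1\{-h<\ip vx-c\le0\}\big)\big].
\]
\begin{lemma}\label{lem-ver}
If $(v,c)$ is within distance $e^{-k}$ of a target, then $|J(v,c)|\ge d^{-\kappa}-5d^{-2\kappa}$. If its distance from every $(w_i,b_i)$ exceeds $d^{-3\kappa}$, then $|J(v,c)|\le2d^{-2\kappa}$.
\end{lemma}

\section{Multiscale Recovery}\label{sec-alg}
\subsection{Algorithmic design}
Algorithm \ref{alg} keeps a list that approximates every target direction at the current scale, and it halves the scale in each round. It needs to know $\kappa$, but not $n$, $\rho$, or $g$.

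\begin{algorithm}[ht]
\caption{Recovery of the first layer}\label{alg}
\begin{algorithmic}[1]
\FOR{each label coordinate}
\STATE Set $\sigma=2$ and let $\mathcal L$ consist of one arbitrary unit vector.
\WHILE{$\sigma>e^{-k}$}
\STATE Run compression and rounding on every window $(v,\sigma,c)$ with $v\in\mathcal L$ and $c\in G_\sigma$.
\STATE Prune the union of the outputs with $S_\sigma$, call the result $\mathcal L$, and halve $\sigma$.
\ENDWHILE
\STATE For $v\in\mathcal L$ and $c\in e^{-k}\mathbb Z\cap[-2\sqrt k,2\sqrt k]$, estimate $J(v,c)$ within $d^{-2\kappa}$. Record $(v,c)$ if the estimate has modulus at least $d^{-\kappa}/2$.
\ENDFOR
\RETURN a maximal set of recorded pairs whose mutual distances exceed $2d^{-3\kappa}$.
\end{algorithmic}
\end{algorithm}

\subsection{Recovery analysis}
\begin{theorem}\label{thm-main}
There is an absolute constant $C$ with the following property. Let $\kappa\ge1$ be an integer, let $d$ be sufficiently large in terms of $\kappa$, and assume \eqref{model} and \eqref{smooth} with $n,K\le d^\kappa$. With probability at least $1-d^{-\kappa}$ over the perturbation, the examples, and its own randomness, Algorithm \ref{alg} uses at most $d^{C\kappa}$ examples and operations, and its output satisfies:
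\begin{itemize}[leftmargin=18pt]
\item[a)] Each returned hyperplane is within distance $d^{-\kappa}$ of a true hyperplane $(w_i,b_i)$, and different returned hyperplanes are matched to different neurons.
\item[b)] Every $d^{-\kappa}$-visible neuron is matched.
\end{itemize}
\end{theorem}
Part a) excludes redundant copies and spurious neurons, which is a purpose of the $\ell_{2,0}$ penalty in \cite{ZZLX}. The orientation of a hyperplane cannot be identified, since $g$ can absorb the complement of a bit.

\subsection{Some extensions}
Suppose now that $g$ is deterministic, and break hardmax ties by the smallest index. Bit $i$ is \emph{pivotal} at $z$ if $g(z^{i\to1})\ne g(z^{i\to0})$. Let
\[
\pi_i:=\nu_i\{x:\ i\text{ is pivotal at }z(x)\}
\]
be the Gaussian area of the part of the decision boundary lying on hyperplane $i$. Let $\mathrm{Inf}_i(g)$ be the probability that $i$ is pivotal at a uniform point of $\{0,1\}^n$.

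\begin{lemma}\label{lem-vis}
i) If $g$ is the hardmax of an affine function of $z$, then $\|\alpha_i\|_\infty\ge\pi_i/K^2$. If $K=2$ and one coordinate of $g$ is monotone, then $\|\alpha_i\|_\infty=\pi_i$.

ii) Let $\bar a_j=0$ and $\bar b_j=0$ for all $j$, and fix $\kappa'\ge1$. If $\mathrm{Inf}_i(g)\ge d^{-\kappa'}$ and $d$ is large in terms of $\kappa'$, then $\pi_i\ge\mathrm{Inf}_i(g)/6$ with probability at least $1-d^{-\kappa'}$.
\end{lemma}
For example, a 0/1 DNN of any depth with one output neuron and nonnegative weights above the first layer has a monotone $g$. Theorem \ref{thm-main} then recovers every first-layer hyperplane that carries Gaussian area at least $d^{-\kappa}$ of the decision boundary. With one hidden layer, the whole classifier can be learned.

\begin{theorem}\label{thm-learn}
Assume \eqref{model} and \eqref{smooth}, where $g$ is the hardmax of a fixed affine function of $z$. Let $n,K,1/\varepsilon\le d^\kappa$, with $d$ sufficiently large in terms of $\kappa$. In each case below, an algorithm with $d^{O(\kappa)}$ examples and operations returns, with probability at least $1-4d^{-\kappa}$, a one-hidden-layer 0/1 network with biases that has at most $n$ hidden neurons and misclassification probability at most $\varepsilon$.
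\begin{itemize}[leftmargin=18pt]
\item[a)] The hidden layer is Gaussian and bias-free, that is, $\bar a_i=0$ and $\bar b_i=0$. The output layer is arbitrary.
\item[b)] The label indicates whether all $n$ neurons fire, and $\bar a_i,\bar b_i$ are arbitrary subject to \eqref{smooth}. Here the output is an intersection of at most $n$ halfspaces, or the empty set.
\end{itemize}
For any other choice of $\bar a_i,\bar b_i$ and the output layer, the probability that $\min_i\pi_i\ge d^{-\kappa}$ and the algorithm fails is at most $4d^{-\kappa}$.
\end{theorem}

\section{Conclusion}
Under Gaussian inputs and smoothed weights, neither polynomial width nor an arbitrary upper network hides a visible first-layer 0/1 neuron from a polynomial-time algorithm. The constant $C$ is enormous, so this is a statement about complexity, and we report no experiments. The proof uses Gaussian inputs throughout and therefore does not apply to the binary inputs of later layers. Recovering those layers, allowing smaller perturbations, and obtaining a practical exponent remain open.

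\appendices
\section{Proofs of all theorems}

\subsection{Proof of Lemma \ref{lem-struct}}
\begin{proof}
Fix a neuron and a label coordinate. Condition on the other neurons, which fixes $A$ and $B$. Let $e$ be a fixed unit vector with $\bar a\in\R e$, and let $u$ be the direction of the projection of $\xi$ onto $e^\perp$. Then $u$ is uniform on the sphere of $e^\perp$, and $w$ lies in the plane $\mathcal E:=\operatorname{span}(e,u)$.

Except with probability $e^{-\Omega(d)}$, we have $\|a\|\le3$ and $\ip ua\ge\rho/2$, and the distance of $a$ from each line $\R a_j$ of another neuron is at least $\rho/2$. The last claim uses that shifting a centered Gaussian can only decrease the mass of a centered ball. These facts give $\ip uw\ge\rho/6$ and the bound on the angles.

\emph{Step 1: a fixed function is nearly polynomial along $u$.} Let $F\in\{A,B\}$. Denote by $F_{l,q}$ its Hermite component of degree $l$ in $\ip ux$ and total degree $q$ in the variables of $\mathcal E^\perp$, with no restriction in $\ip ex$.

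For fixed $\ip ex$, the component of degree $l+q$ on $e^\perp$ corresponds isometrically to a symmetric tensor $T$. Its $(l,q)$ part has squared norm at most $\binom{l+q}{l}\|T(\cdot,u^{\otimes l})\|^2$. The operator norm of $\E[u^{\otimes l}(u^{\otimes l})^\top]$ is at most its Frobenius norm, which for an independent copy $u^*$ of $u$ equals
\[
\mu_l:=\big(\E\ip u{u^*}^{2l}\big)^{1/2}=\prod_{j=0}^{l-1}\Big(\frac{2j+1}{d-1+2j}\Big)^{1/2}.
\]
Hence $\E_u\|F_{l,q}\|_\gamma^2\le\binom{l+q}l\mu_l$. With $Q:=2k^5$ and $t_l:=\binom{l+Q+1}{l}\mu_l$, summing over $q$ gives
\[
\E_u\sum_{l\ge m}\sum_{q\le Q}(l+1)\|F_{l,q}\|_\gamma^2\le(Q+1)\sum_{l\ge m}t_l.
\]
Put $X=1/(l+1)$. By convexity on $[0,1]$,
\[
(1+(Q+1)X)^2(1+3X)^2\le1+16(Q+2)^2X\le1+(d-2)X/2.
\]
Therefore
\[
\frac{t_{l+1}}{t_l}\le\frac{1+(Q+1)X}{\sqrt{1+(d-2)X/2}}\le\frac{l+1}{l+4},
\qquad\text{so}\qquad \sum_{l\ge m}t_l\le\frac{m+3}2\,t_m.
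\]
Also $t_m\le(Q+2)^m(2m/(d-1))^{m/2}=d^{-m/2+o(1)}$. By Markov's inequality, except with probability $d^{-0.02m+o(1)}$,
\begin{equation}\label{tail}
\sum_{l\ge m}\sum_{q\le Q}(l+1)\|F_{l,q}\|_\gamma^2\le\iota^2,\qquad\iota:=d^{-0.24m}.
\end{equation}
A union bound over the $2nK$ functions gives the stated probability. Note that $\iota\le R^{-2}e^{-1000k}$. We define $\tilde F:=\sum_{l<m,\,q\le Q}F_{l,q}$.

\emph{Step 2: part i).} The projection defining $\tilde B$ acts separately for each value of $\ip ex$, and $|B|\le1$. By the Cauchy--Schwarz inequality, the mean of $\tilde B^2$ over the variables of $\mathcal E^\perp$ is at most $\sum_{l<m}h_l(\ip ux)^2$, where the $h_l$ are the orthonormal Hermite polynomials. Given $s=0$, the variable $\ip ux$ is Gaussian with variance at most one and mean of modulus at most $\sqrt{2k}$. Thus $\int\tilde B^2d\nu\le k^{O(m)}\le e^k$.

Let $B^0$ and $\tilde B^0$ be the $q=0$ parts of $B$ and $\tilde B$. Let $\partial_u^*:=\ip ux-\partial_u$, which sends $h_l$ to $\sqrt{l+1}\,h_{l+1}$. By \eqref{tail}, $\|\partial_u^*(B^0-\tilde B^0)\|_\gamma\le\iota$. Let $\chi_t$ be the ramp that rises from $0$ to $1$ on $[-t,t]$. As $s$ depends only on the variables of $\mathcal E$,
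\[
\ip uw\,\E[B\,\chi_t'(s)]=\E[B^0\,\partial_u\chi_t(s)]=\E[\chi_t(s)\,\partial_u^*B^0].
\]
No other hyperplane is parallel to $s=0$, so $\E[B\mid s]$ is continuous in $s$. Letting $t\to0$ gives $\ip uw\,\alpha=\E[(s)_{0/1}\partial_u^*B^0]$. Integration along lines parallel to $u$ likewise gives $\ip uw\int\tilde B\,d\nu=\E[(s)_{0/1}\partial_u^*\tilde B^0]$. Hence $|\alpha-\int\tilde B\,d\nu|\le6\iota/\rho\le e^{-k}/2$, which proves i).

\emph{Step 3: part ii).} Let $\|P\|_p=1$ and $\Psi:=\omega Pe^{\ii\lambda\ip vx}/Z$. Then $\|\Psi\|_\gamma\le Z^{-1/2}\le e^{485k}$. The polynomial $P$ has at most $(d+1)^{4k}$ Hermite terms in $x'=\Sigma^{-1/2}(x-\mu)$. Each has modulus at most $(\|x'\|+2\sqrt k)^{4k}$, and $\|x'\|\le\sqrt5e^k(\|x\|+44\sqrt k)$. Consequently $\|P\|_{L^4(\gamma)}\le e^{O(k^2)}$.

Split $\ip vx=t_0+t_1$ according to $\mathcal E\oplus\mathcal E^\perp$. Since $w\in\mathcal E$, the variance of $t_1$ is at most $\sigma^2$. For a standard normal $\zeta$ and $\lambda':=\lambda+\zeta/\sigma$,
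\[
\omega\,e^{\ii\lambda\ip vx}=\E_\zeta\big[e^{-\ii\zeta c/\sigma}e^{\ii\lambda't_0}e^{\ii\lambda't_1}\big].
\]
Define $\Psi_0$ from $\Psi$ by discarding the event $|\zeta|>k^2$ and replacing $e^{\ii\lambda't_1}$ by its Taylor polynomial of degree $k^5-1$. On the remaining event $|\lambda'|\sigma\le2k^2$. The Taylor remainder is at most $|\lambda't_1|^{k^5}/(k^5)!$, whose $L^4(\gamma)$ norm is at most $(4e/\sqrt k)^{k^5}\le e^{-k^5}$. Therefore
\[
\|\Psi-\Psi_0\|_\gamma\le e^{O(k^2)}\big(e^{-k^5}+2e^{-k^4/2}\big)\le e^{-k^3}.
\]
Both $\Psi_0$ and $(s)_{0/1}\Psi_0$ have degree at most $Q$ in the variables of $\mathcal E^\perp$. By \eqref{tail} and $\|f-\tilde f\|_\gamma\le2$,
\[
\Big|\int(f-\tilde f)\Psi\gamma\Big|\le2\iota\|\Psi_0\|_\gamma+2e^{-k^3}\le R^{-2}.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma \ref{lem-id}}
\begin{proof}
Write $x=x_0+tu$ with $s(x_0)=0$, and put $\varrho:=\ip uw>0$. Then $s=\varrho t$ and $dx=\varrho\,dt\,dS(x_0)$. Fubini's theorem applies because $\tilde f\in L^2(p)$. On each line, integrate by parts $m$ times in $t$. The term $\tilde A$ contributes zero, since its degree is less than $m$. For the same reason, $\tilde B$ contributes only boundary terms at $t=0$. The derivatives of $s^{m-1}\Theta$ of order below $m-1$ vanish there. The only remaining term is $-\tilde B(x_0)(m-1)!\varrho^{m-1}\Theta(x_0)$. Integrating over $x_0$ gives \eqref{identity}.
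\end{proof}

\subsection{Proof of Lemma \ref{lem-rel}}
\begin{proof}
For real $c$, let $I(c):=\int\tilde B\omega\,d\nu$. Then $\int I(c)\,dc=\sigma\sqrt{2\pi}\int\tilde B\,d\nu$. Given $s=0$, the variable $\ip vx-b=\ip{v-w}x$ is Gaussian with variance at most $\sigma^2$ and mean of modulus at most $2\sigma\sqrt k$. After adding an independent $N(0,\sigma^2)$ variable, its modulus exceeds $20\sigma\sqrt k$ with probability at most $2e^{-81k}$. The Cauchy--Schwarz inequality and Lemma \ref{lem-struct} i) give
\[
\int_{|c-b|>20\sigma\sqrt k}|I(c)|\,dc\le\sigma\sqrt{2\pi}\,e^{k/2}(2e^{-81k})^{1/2}.
\]
So some $c$ with $|c-b|\le20\sigma\sqrt k$ has $|I(c)|\ge e^{-k}/(40\sqrt k)$. The function $I$ is $(e^{k/2}/\sigma)$-Lipschitz. Rounding thus gives $c\in G_\sigma$ with $|c-b|\le21\sigma\sqrt k$ and $|I(c)|\ge e^{-2k}$.

Pass to the coordinates $x'$ of this window. We have
\begin{equation}\label{scales}
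N:=\|\Sigma^{1/2}w\|\in[\sigma/\sqrt5,\,2\sigma],\qquad\|\Sigma^{-1/2}u\|\le\sqrt5/\sigma.
\end{equation}
Moreover $s=Ns'$, where $s'=\ip{w'}{x'}-b'$ and $b'=(b-\ip w\mu)/N$. Since $0\le1-\ip wv/(1+\sigma^2)\le\sigma$, it follows that
\[
|b'|\le150\sqrt k,\qquad\varrho':=\ip{u'}{w'}\ge\rho/30,\qquad
\alpha':=\int_{s'=0}\tilde B\,\gamma(x')\,dS=\frac{NI(c)}Z,\qquad|\alpha'|\ge e^{-4k}.
\]
Let $M:=j+m-1\le2k$. Then $\nabla^j(s'^M\gamma)=s'^{\,m-1}\Theta$, where the entries of $\Theta$ are polynomials times $\gamma$, and $\Theta=\frac{M!}{(m-1)!}w'^{\otimes j}\gamma$ on $s'=0$. The proof of Lemma \ref{lem-id} applies in the new coordinates and yields
\begin{equation}\label{pure}
\int\tilde f\;\partial_{u'}^m\nabla^j(s'^M\gamma)\,dx'=-M!\,\varrho'^m\alpha'\,w'^{\otimes j}.
\end{equation}
The Hermite expansion of $s'^M$ reads $s'^M\gamma=\sum_{l\le M}\vartheta_l(-\partial_{w'})^l\gamma$, with $\vartheta_l=\binom Ml\E[s'^{M-l}]$. In particular $|\vartheta_l|\le\binom Ml(152\sqrt k)^{M-l}$. Define $\tilde T_r$ by \eqref{moments} with $\tilde f$ in place of $f$. The left side of \eqref{pure} is then
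\[
(-1)^{j+m}\sum_{l\le M}\vartheta_l(4k)^{(j+l+m)/2}\,\tilde T_{j+l+m}(\cdot,w'^{\otimes l}\otimes u'^{\otimes m}).
\]
Dividing by $-M!\varrho'^m\alpha'$ gives an exact formula for $w'^{\otimes j}$. By \eqref{const}, its coefficients satisfy
\[
\sum_l|\theta_{jl}|\le\frac{2\sqrt k\,(308k)^M}{M!\,\varrho'^m|\alpha'|}\le2\sqrt k\,e^{312k}(30/\rho)^m\le Re^{-k}.
\]
Finally, for a unit tensor $U$ of order $r\le4k$, the function $\E[\ip U{x_1\otimes\cdots\otimes x_r}\mid x]$ is a polynomial of degree at most $r$ and norm at most one in $L^2(p)$. Lemma \ref{lem-struct} ii) with $\lambda=0$ gives $\|T_r-\tilde T_r\|\le R^{-2}$, and \eqref{relation} follows.
\end{proof}

\subsection{Proof of Lemma \ref{lem-comp}}
\begin{proof}
The matrix $M_j$ has at most $k^2(2m+2)$ blocks, each of Frobenius norm at most one. Thus $\dim V_j\le R^4\|\hat M_j\|^2\le R^5$. All matrices have size $R^{O(1)}$, which gives the time bound.

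Let $\Pi_j$ be the orthogonal projection onto $V_j$, and put
\[
P_j:=\Pi_jw'^{\otimes j},\qquad D_j:=P_{j-1}\otimes w'-P_j,\qquad
E_j:=w'^{\otimes j}-P_j=\sum_{i=1}^jD_i\otimes w'^{\otimes(j-i)}.
\]
We prove $\|D_j\|\le1/R$ by induction, which implies $\|E_j\|\le k/R$. Let $\Delta_j$ project onto the orthogonal complement of $V_j$ in $V_{j-1}\otimes\R^d$. Then $D_j=\Delta_jw'^{\otimes j}$. By the choice of $V_j$, the operator norm of $\Delta_jM_j$ is at most $2R^{-2}$.

Fix $l\le j+m-1$ and put $l':=\min\{l,j-1\}$. We have
\[
w'^{\otimes l'}=\Big[P_{l'}+\sum_{i=1}^{l'}D_i\otimes P_{l'-i}\Big]+\sum_{i=1}^{l'}D_i\otimes E_{l'-i}.
\]
By the induction hypothesis, the last sum has norm at most $k^2R^{-2}$. Tensor this identity with $w'^{\otimes(l-l')}\otimes u'^{\otimes m}$, which has order at most $2m$. Since $D_i\in V_{i-1}\otimes\R^d$, each of the at most $k$ bracketed terms then lies in a test space, up to the order of its factors, and has norm at most one. The moment tensors are symmetric and have norm at most one, so
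\[
\|\Delta_jT_{j+l+m}(\cdot,w'^{\otimes l}\otimes u'^{\otimes m})\|\le(2k+k^2)R^{-2}.
\]
Applying $\Delta_j$ in \eqref{relation} gives $\|D_j\|\le(k+1)^2e^{-k}/R\le1/R$.
\end{proof}

\subsection{Proof of Lemma \ref{lem-round}}
\begin{proof}
Start from $F_k:=w'^{\otimes k}-\Pi_kw'^{\otimes k}$, and set $F_{j-1}:=C_qF_j$ at step $j$. Suppose that $\dist(w',L_j)\ge\beta$. Let $w^\circ$ be the unit vector along the projection of $w'$ onto $L_j^\perp$, and write $q=tw^\circ+q^\circ$ with $q^\circ\perp w^\circ$. Consider the event
\[
t\in[\tau,\tau+1],\qquad (q^\circ)^\top\Omega_jq^\circ\le2\tr X_j,\qquad\|C_{q^\circ}F_j\|\le2\|F_j\|.
\]
By independence and Markov's inequality, its conditional probability is at least the absolute constant $p_0:=\frac14\PP(N(0,1)\in[\tau,\tau+1])$. Since $(w^\circ)^\top\Omega_jw^\circ\le\tau^{-2}\tr X_j$, the event implies
\begin{equation}\label{gain}
\ip q{w'}\ge\tau\beta,\qquad\tr X_{j-1}\le12\tr X_j,\qquad\|F_{j-1}\|\le2\tau\|F_j\|.
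\end{equation}
With probability at least $p_0^k$, each step therefore has $\dist(w',L_j)<\beta$ or satisfies \eqref{gain}.

Suppose all steps satisfy \eqref{gain}. The relation $X_k\succeq UU^\top$ for $U=w'^{\otimes k}-F_k$ is preserved under contraction of both sides. Hence the scalar $X_0$ satisfies
\[
12^kR^5\ge X_0\ge\big((\tau\beta)^k-(2\tau)^kk/R\big)^2\ge(\tau\beta)^{2k}/4.
\]
This contradicts the choice of $\tau$. So with probability at least $p_0^k$, a trial meets a net point $\hat w$ with $\|\hat w-w'\|\le4\beta$. Thus $\lceil dp_0^{-k}\rceil=R^{O(1)}$ trials suffice.

The map $\Sigma^{-1/2}$ is the identity on $v^\perp$ and stretches $v$ by at most $\sqrt5/\sigma$. By \eqref{scales}, $N\Sigma^{-1/2}\hat w=w+tv+r$ with $|t|\le18\beta$ and $\|r\|\le8\sigma\beta$. This vector is within $26\sigma\beta$ of $(1+t)w$. Its normalization is within $100\sigma\beta=10^{-7}\sigma$ of $w$.
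\end{proof}

\subsection{Proof of Lemma \ref{lem-prune}}
\begin{proof}
\emph{A close direction is accepted.} Let $\|v-w\|\le10^{-7}\sigma$, and choose $c$ by Lemma \ref{lem-rel}. Put $\zeta:=\exp\big(10^4\ii(\ip vx-b)/(\sigma\sqrt k)\big)$, and expand
\[
1=\sum_{l=0}^{2k}\binom{2k}l\zeta^l(1-\zeta)^{2k-l}.
\]
The terms with $l\ge k$ form a polynomial in $\zeta$ with exponents in $[k,2k]$ and coefficients of total modulus at most $9^k$. The other terms have total modulus at most $8^k|1-\zeta|^k$. The $L^{2k}(\nu)$ norm of $\ip vx-b=\ip{v-w}x$ is at most $3\cdot10^{-7}\sigma\sqrt k$. Hence
\[
\int|\tilde B|\,8^k|1-\zeta|^k\,d\nu\le e^{k/2}(0.024)^k\le e^{-3k}.
\]
Since $|\int\tilde B\omega\,d\nu|\ge e^{-2k}$, some admissible $\lambda$ satisfies $|\int\tilde B\omega e^{\ii\lambda\ip vx}d\nu|\ge e^{-5k}$.

Define $P$ by $\partial_u^m(s^{m-1}e^{\ii\lambda\ip vx}p)=Pe^{\ii\lambda\ip vx}p$, so that $\deg P<2m$. In the coordinates $x'$, the factor $s^{m-1}$ and the $m$ derivatives contribute the scale $N^{m-1}\|\Sigma^{-1/2}u\|^m\le5^m/\sigma$. The offset $b'$ and the frequency $\lambda\|\Sigma^{1/2}v\|$ are $O(\sqrt k)$. Thus $\|P\|_p\le k^{O(m)}/\sigma\le e^{2k}$. Lemma \ref{lem-id}, Lemma \ref{lem-struct} ii), and \eqref{const} now give
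\[
S_\sigma(v)\ge(\rho/6)^me^{-7k}-R^{-2}\ge3/R.
\]
So $v$ is accepted. By maximality, a kept vector is within $\sigma/4$ of $\pm v$, and hence within $\sigma/2$ of $\pm w$.

\emph{Few directions are kept.} Each kept $v$ has score at least $1/R$. Let $\Psi$ be the multiple of its maximizing function $\omega Pe^{\ii\lambda\ip vx}$ with $\|\Psi\|_\gamma=1$ and $\int f\Psi\gamma>0$. As $\|\omega P\|_\gamma\le\sqrt Z$, we have $\int f\Psi\gamma\ge\sqrt Z/R\ge R^{-2}$.

Take two kept directions $v_1,v_2$, and let $t\ge\sigma/(4\sqrt2)$ be the sine of their angle. The Gaussian law proportional to $\omega_1\omega_2\gamma$ has precision matrix $H=I+(v_1v_1^\top+v_2v_2^\top)/\sigma^2$. Put $\Lambda:=\lambda_1v_1-\lambda_2v_2$. For a unit vector $q\perp v_2$ with $\ip q{v_1}=t$,
\[
a:=\Lambda^\top H^{-1}\Lambda\ge\frac{\ip\Lambda q^2}{q^\top Hq}=\frac{\lambda_1^2t^2}{1+t^2/\sigma^2}\ge\frac{\lambda_1^2\sigma^2}{33}\ge3\cdot10^6k.
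\]
Under this law, the projection of $e^{\ii\ip\Lambda x}$ onto polynomials of degree at most $4m$ has squared norm $\sum_{l\le4m}e^{-a}a^l/l!\le2^{4m}e^{-a/2}$. Also $\|P_1\bar P_2\|_{L^2}\le3^{4m}\|P_1\bar P_2\|_{L^1}$. It follows that
\[
\Big|\int\Psi_1\bar\Psi_2\gamma\Big|\le324^me^{-a/4}\int|\Psi_1\Psi_2|\gamma\le R^{-4}/2.
\]
If $L$ directions are kept, then $L^2R^{-4}\le\|\sum\Psi\|_\gamma^2\le L+L^2R^{-4}/2$. Therefore $L\le2R^4$.
\end{proof}

\subsection{Proof of Lemma \ref{lem-ver}}
\begin{proof}
Let $\phi$ be the standard normal density, and write $x=tw+x_\perp$. Changing $t$ by $\delta$ changes any given other bit with probability at most $d|\delta|/\sqrt{2\pi}$, by the bound on the angles. So $\phi(t)\E[A\mid t]$ and $\phi(t)\E[B\mid t]$ are $2nd$-Lipschitz. This gives $|J(w,b)-\alpha|\le3ndh\le d^{-2\kappa}$.

If the unit normals and the offsets of two halfspaces differ by at most $\delta$, their symmetric difference has Gaussian measure at most $\delta$. Indeed, translation costs at most $\delta/\sqrt{2\pi}$, and rotation by an angle $\psi\le\pi\delta/2$ costs at most $\psi/\pi$. Passing from $(w,b)$ to $(v,c)$ thus changes $|J|$ by at most $4e^{-k}/h\le4d^{-2\kappa}$. This proves the first claim.

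For the second, let $\mathcal S$ be the slab $-h<\ip vx-c\le0$. Translating it by $hv$ gives
\[
h|J(v,c)|\le h^2+\sum_{j=1}^n\PP\big(x\in\mathcal S,\ |\ip{w_j}x-b_j|\le h\big).
\]
If the angle between $v$ and $w_j$ has sine at least $d^{-4\kappa}$, the $j$th term is at most $h^2d^{4\kappa}$. Otherwise, after a change of sign, $\|v-w_j\|\le2d^{-4\kappa}$, and hence $|c-b_j|>d^{-3\kappa}$. The event then forces $|\ip{v-w_j}x|\ge d^{-3\kappa}/2$, which has probability at most $2e^{-d^2/32}\le h^2d^{4\kappa}$. Thus $|J(v,c)|\le h+nhd^{4\kappa}\le2d^{-2\kappa}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm-main}}
\begin{proof}
Fix a label coordinate. We claim that at scale $\sigma$, every target direction is within $\sigma$ of a member of $\mathcal L$, up to sign. This is trivial for $\sigma=2$. Suppose it holds at scale $\sigma$. The windows $(v,\sigma,c)$ and $(-v,\sigma,-c)$ coincide, so Lemma \ref{lem-rel} shows that the algorithm visits a good window for each target. Lemmas \ref{lem-comp} and \ref{lem-round} give an output within $10^{-7}\sigma$ of $w$. Lemma \ref{lem-prune} then proves the claim at scale $\sigma/2$.

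There are $O(k)$ rounds, and each begins with at most $2R^4$ directions. Over all coordinates, the cost is therefore $R^{O(1)}=d^{O(\kappa)}$. The total failure probability is at most $d^{-2\kappa}+R^{O(1)}e^{-d}\le d^{-\kappa}$.

By Lemma \ref{lem-ver}, every $d^{-\kappa}$-visible neuron has a recorded pair within $e^{-k}$, and every recorded pair is within $d^{-3\kappa}$ of some neuron. Two returned pairs cannot both be that close to the same neuron, which proves a). By maximality, a recorded pair near a visible neuron $i$ is within $2d^{-3\kappa}$ of a returned pair. If the latter is matched to neuron $j$, then neurons $i$ and $j$ are within distance $4d^{-3\kappa}<1/d$. The bound on the angles forces $i=j$, which proves b).
\end{proof}

\subsection{Proof of Lemma \ref{lem-vis}}
\begin{proof}
i) Rank the classes by the coefficient of $z_i$ in their scores, in increasing order, and let $r\in[K]^K$ be the vector of ranks. If switching $z_i$ on changes the label, the new class has a strictly larger coefficient than the old one. Hence $\pi_i\le\ip r{\alpha_i}\le K^2\|\alpha_i\|_\infty$. In the monotone case, the integrand in Definition \ref{def-jump} has a constant sign in each coordinate, which gives equality.

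ii) Condition on $w_i$, and put $\zeta:=\mathrm{Inf}_i(g)$. Up to scaling, the other weights restricted to $w_i^\perp$ form a standard Gaussian matrix $W$. Let $F_0:\R^{n-1}\to\{0,1\}$ indicate that $i$ is pivotal at the sign pattern of its argument. Its Gaussian mean is $\zeta$. We have $\pi_i=Y/\sqrt{2\pi}$, where $Y:=\E_xF_0(Wx)$ and $x$ is uniform on the unit sphere of $w_i^\perp$. Put $F:=F_0-\zeta$. For a fixed even $r$,
\[
\E_W(Y-\zeta)^r=\E_{x_1,\dots,x_r}\E_W\prod_{l=1}^rF(Wx_l).
\]
Except with probability $r^2e^{-\Omega(d^{1/3})}$, all pairwise inner products of the $x_l$ have modulus at most $d^{-1/3}$. Their Gram matrix then dominates $(1-\delta)I$, where $\delta:=rd^{-1/3}$. In distribution, $Wx_l=\sqrt\delta\,G_l+\sqrt{1-\delta}\,G_l'$, where each $G_l$ is standard Gaussian and the $G_l'$ are standard Gaussians independent of each other and of all the $G_l$. By H\"older's inequality, the inner expectation is at most $\|U_{\sqrt\delta}F\|_{L^r}^r$.

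Put $t:=(r\delta)^{1/4}=\sqrt r\,d^{-1/12}$. Using hypercontractivity twice and $\E F=0$, we get
\[
\|U_{\sqrt\delta}F\|_{L^r}\le\|U_{t^2}F\|_{L^2}\le t\|U_tF_0\|_{L^2}\le t\,\zeta^{1/(1+t^2)}\le2t\zeta.
\]
Markov's inequality gives $\PP(Y<\zeta/2)\le(4t)^r+(2/\zeta)^rr^2e^{-\Omega(d^{1/3})}$. For $r>12\kappa'$ and large $d$, this is at most $d^{-\kappa'}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm-learn}}
\begin{proof}
Run Algorithm \ref{alg} with $12\kappa$ in place of $\kappa$, and call a neuron visible if it is $d^{-12\kappa}$-visible. We first exhibit a classifier $f^\circ$ with error at most $d^{-7\kappa}$ that is the hardmax of an affine function of the visible bits.

For a), let $\mathcal I:=\{i:\mathrm{Inf}_i(g)<d^{-9\kappa}\}$. By Lemma \ref{lem-vis}, all neurons outside $\mathcal I$ are visible, except with probability $d^{-8\kappa}$. For each fixed $x\ne0$, the vector $z(x)$ is uniform on $\{0,1\}^n$ over the draw of the weights. Replace the bits in $\mathcal I$, one at a time, by independent fair bits that do not depend on $x$. This changes the label with probability at most $nd^{-9\kappa}\le d^{-8\kappa}$. By Markov's inequality, except with probability $d^{-\kappa}$ over the weights, some fixed assignment to these bits has error at most $d^{-7\kappa}$. This assignment defines $f^\circ$.

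For b), let $\mathcal P$ be the true intersection, and let $\mathcal P^\circ\supseteq\mathcal P$ be the intersection of the visible halfspaces. We use the following consequence of the Bakry--Ledoux inequality \cite{BL}: under a standard Gaussian conditioned on a nonempty open convex set, a set of probability $t$ has boundary measure at least $\sqrt{2/\pi}\min\{t,1-t\}$. The boundary of $\mathcal P$ inside $\mathcal P^\circ$ lies on invisible facets, each of Gaussian area $\pi_i=\|\alpha_i\|_\infty<d^{-12\kappa}$. Thus
\[
\min\{\PP(x\in\mathcal P),\ \PP(x\in\mathcal P^\circ\setminus\mathcal P)\}\le2nd^{-12\kappa}.
\]
Either the empty set or $\mathcal P^\circ$ therefore serves as $f^\circ$. For the last statement of the theorem, $\min_i\pi_i\ge d^{-\kappa}$ makes every neuron visible by Lemma \ref{lem-vis} i), and $f^\circ$ is the true classifier.

Now replace each visible bit in $f^\circ$ by the matched recovered bit, complemented if necessary. The resulting classifier has error at most $d^{-7\kappa}+nd^{-12\kappa}\le2d^{-7\kappa}$. With probability at least $1-2d^{-\kappa}$, it labels $d^{6\kappa}$ fresh examples correctly. Its ties can be removed by a small change of the output biases, because the cube is finite. Linear programming then finds an output layer on the recovered bits that is consistent with these examples.

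In case b), we instead intersect all recovered halfspaces, of either orientation, that contain every positive example. We return the empty set if no example is positive. This choice is also consistent with the examples.

A hardmax classifier on at most $n$ bits is determined by at most $K^2$ Boolean threshold functions, so there are at most $2^{(n+1)^2K^2}$ such classifiers. The probability that one with error above $\varepsilon$ is consistent with all fresh examples is at most $2^{(n+1)^2K^2}e^{-\varepsilon d^{6\kappa}}\le e^{-d}$. The failure probabilities sum to at most $4d^{-\kappa}$, and Theorem \ref{thm-main} a) bounds the number of hidden neurons by $n$.
\end{proof}

\end{document}
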